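# A short proof of finite convergence for the inexact column-and-constraint generation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsang, Shehadeh and Curtis proved that their inexact column-and-constraint generation (i-C&CG) method terminates when its backtracking threshold $\tilde\varepsilon$ and target gap $\varepsilon$ satisfy $\tilde\varepsilon<\varepsilon/(1+\varepsilon)$. We give a two-paragraph proof that needs no auxiliary result and never refers to the optimal value of the problem. It works under the weaker condition $\tilde\varepsilon<\varepsilon$, and an example shows that this condition is sharp.

*Keywords:* robust optimization, column-and-constraint generation, inexact master problems, finite convergence

## 1. Introduction

Two-stage robust optimization (RO) chooses a decision now so as to minimize the worst cost that can arise once the uncertain data are known and a recourse action has been taken. The column-and-constraint generation (C&CG) method of Zeng and Zhao [5] solves such problems by alternating between a master problem over a few scenarios and a subproblem that finds a worst scenario. It terminates because the supply of scenarios is finite and a repeated scenario closes the gap.

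When the master problem is solved inexactly, a repeated scenario need not close the gap. Tönissen et al. [3] used adaptive master tolerances computationally. Tsang, Shehadeh and Curtis [4] introduced the i-C&CG method, which either adds a scenario (*exploration*) or backtracks and tightens the tolerance (*exploitation*). Their main result [4, Theorem 4] is that the method terminates if $\tilde\varepsilon<\varepsilon/(1+\varepsilon)$. Its proof first shows that there are finitely many exploration steps. It then excludes endless exploitation through a chain of three results: a formula for the value of certain master problems [4, Proposition 5], the validity of the stored lower bound [4, Proposition 1], and a gap estimate [4, Proposition 2]. We know of no other proof of this theorem.

Two later papers contain related arguments for different algorithms. Goerigk et al. [1, Proposition 3] multiply relative gaps to certify the stopping rule of an approximate C&CG method. Kager and Thielen [2] prove termination of a bi-objective method by showing that eventually every step is a refinement.

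In this note, we remove the whole chain of auxiliary results. We keep the two-part outline of [4] and its first part, which is the argument of [5]. For the second part, we observe that three inequalities checked by the algorithm itself become incompatible once the master tolerance is small. It is therefore irrelevant to termination whether the stored lower bound is valid. Comparing the three inequalities directly also eliminates the factor $1/(1+\varepsilon)$.

Section 2 states the problem. Section 3 recalls the method and proves the theorem. Section 4 shows that the condition $\tilde\varepsilon<\varepsilon$ cannot be weakened. The appendices prove two complementary statements, neither of which is used in the proof of the theorem.

## 2. Two-stage RO Problem and Assumptions

The problem is

$$
\upsilon^\star=\min_{x\in\mathcal X}\Big\{c^\top x+\max_{\xi\in\Xi}Q(x,\xi)\Big\},\qquad
Q(x,\xi)=\min_{y\ge 0}\{q^\top y: Tx+Wy+C\xi\ge h\},
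\tag{1}
$$

where the variables may be continuous or discrete. Our assumptions are those of [4].

- The set $\Xi$ is finite or is a polytope. We write $V$ for $\Xi$ in the first case and for its vertex set in the second, so $V$ is finite. Given $x\in\mathcal X$, an oracle returns a point of $V$ that maximizes $Q(x,\cdot)$ over $\Xi$.
- The recourse problem is feasible for every $(x,\xi)\in\mathcal X\times\Xi$, and (1) has an optimal solution of finite value.
- There is a constant $K>0$ with $c^\top x+Q(x,\xi)\ge K$ on $\mathcal X\times\Xi$.

## 3. The Inexact Column-and-constraint Generation (i-C&CG) Method

### 3.1. The algorithm

Algorithm 1 is the method of [4, Algorithm 2], with the denominators of its relative gaps cleared and a wider range allowed for $\tilde\varepsilon$. Clearing denominators changes nothing, since $K\le\overline U<\infty$ whenever step 3 is reached. An *iteration* is one pass beginning at step 1. The index $j$ may repeat, in which case the quantities stored under that index are overwritten.

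---

**Algorithm 1: The i-C&CG method**

**Initialization.** Choose $\varepsilon\in(0,1]$, $\tilde\varepsilon\in(0,1)$, $\alpha\in(0,1)$ and tolerances $\varepsilon^k_{MP}\in(0,1)$ for $k\ge1$. Set $\overline L\leftarrow0$, $\overline U\leftarrow\infty$, $\mathcal S\leftarrow\emptyset$, $j\leftarrow1$, $\ell\leftarrow0$, $L^0\leftarrow0$.

**1. Master problem.**

**1.1.** Compute a feasible point $(x^j,\delta^j)$, of value $U^j=c^\top x^j+\delta^j$, for

$$
\min_{x\in\mathcal X,\ \delta}\big\{c^\top x+\delta:\ \ \delta\ge Q(x,\xi)\ \ \forall\xi\in\mathcal S,\quad c^\top x+\delta\ge\overline L\big\},
\tag{2}
$$

together with a lower bound $L^j\ge\overline L$ on the optimal value of (2), such that

$$
L^j\ge(1-\varepsilon_{MP}^j)\,U^j.
\tag{3}
$$

**1.2.** If $L^j>\overline L$, set $\ell\leftarrow j$.

**1.3.** Set $\overline L\leftarrow U^j$.

**2. Subproblem.** Obtain from the oracle a maximizer $\xi^\star\in V$ of $Q(x^j,\cdot)$. Set $\overline U\leftarrow\min\{\overline U,\ c^\top x^j+Q(x^j,\xi^\star)\}$.

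**3. Optimality test and backtracking.** Terminate if

$$
L^\ell>(1-\varepsilon)\,\overline U.
\tag{4}
$$

Otherwise, test whether

$$
U^j>(1-\tilde\varepsilon)\,\overline U.
\tag{5}
$$

- *Exploitation.* If (5) holds, set $j\leftarrow\ell$ and $\overline L\leftarrow L^\ell$, multiply $\varepsilon^k_{MP}$ by $\alpha$ for every $k\ge\ell$, and go to step 1.
- *Exploration.* If (5) fails, go to step 4.

**4. Scenario set enlargement.** Set $\mathcal S\leftarrow\mathcal S\cup\{\xi^\star\}$ and $j\leftarrow j+1$, and go to step 1.

---

**Remark 1.** The value $L^0$ is left implicit in [4], and it is consulted only once. The first iteration has $L^1=U^1=0$ and explores. The second has $U^2\ge K$, hence $L^2>0=\overline L$, and it sets $\ell\leftarrow2$.

### 3.2. Theoretical Properties

We first record what the test (4) certifies. This is [4, Proposition 1], and Appendix A gives a direct proof. It explains why termination is useful, but we do not need it to prove termination.

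**Proposition 1.** *The inequality $L^\ell\le\upsilon^\star$ always holds. Hence $(1-\varepsilon)\overline U<\upsilon^\star\le\overline U$ at termination.*

Our main result follows. Since $\varepsilon/(1+\varepsilon)<\varepsilon$, it contains [4, Theorem 4].

**Theorem 2.** *If $\tilde\varepsilon<\varepsilon$, then Algorithm 1 terminates after finitely many iterations.*

*Proof.* Suppose that it runs forever. In an iteration with $\xi^\star\in\mathcal S$, step 2 and feasibility in (2) give

$$
\overline U\le c^\top x^j+Q(x^j,\xi^\star)\le c^\top x^j+\delta^j=U^j,
$$

so (5) holds. Thus every exploration step adds to $\mathcal S$ a new element of the finite set $V$, and from some point on every iteration exploits.

Exploitation sets $j\leftarrow\ell$, and the only update of $\ell$ is $\ell\leftarrow j$. So in all later iterations $j$ and $\ell$ are equal and constant, while $\varepsilon^j_{MP}$ is multiplied by $\alpha$ each time and tends to $0$. In each of these iterations (4) fails and (3) and (5) hold, which gives

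$$
1-\varepsilon\ \ge\ \frac{L^j}{\overline U}\ \ge\ (1-\varepsilon^j_{MP})\,\frac{U^j}{\overline U}\ >\ (1-\varepsilon^j_{MP})(1-\tilde\varepsilon).
\tag{6}
$$

In the limit, $1-\varepsilon\ge1-\tilde\varepsilon$, contrary to the hypothesis. ∎

**Remark 2.** The certificate in Proposition 1 applies to the iterate whose worst-case cost is $\overline U$. That iterate should be returned, rather than the last $x^j$ as written in [4]. For instance, take $\mathcal X=\Xi=\{0,1\}$, $c=0$ and $Q(x,\xi)=\max\{1,M(x-\xi)\}$ with $M$ large. The method may choose $x^1=0$ and $\xi^\star=1$, and then stop at $x^2=1$, whose worst-case cost is $M$ although $\upsilon^\star=1$. The choice of output has no effect on termination.

Applying (6) along a sequence of consecutive indices gives an explicit count, which we prove in Appendix B.

**Proposition 3.** *If $\tilde\varepsilon<\varepsilon$, then Algorithm 1 takes at most $|V|$ exploration steps and at most*

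$$
\Big\lceil\log_{1/\alpha}\frac{|V|+1}{\varepsilon-\tilde\varepsilon}\Big\rceil
$$

*exploitation steps.*

### 3.3. Variants of i-C&CG

The proof of Theorem 2 does not use step 1.3. It therefore also covers the update $\overline L\leftarrow L^j$ discussed in [4, Remark 2].

It covers as well the variant of [4, Section 4.3] that forces exploitation whenever $j-\ell$ exceeds a prescribed integer $f\ge1$. Each exploration step still adds a new scenario. Once $j=\ell$ the extra rule is inactive, so (6) holds as before.

We make no claim about the time-limit variant of [4], in which (3) may fail.

## 4. An Example of Cycling

The hypothesis of Theorem 2 is sharp. Let $0<\varepsilon\le\tilde\varepsilon<1$, and take $\mathcal X=\Xi=\{0,1\}$, $c=0$ and

$$
Q(x,\xi)=\min\{y\ge0:\ y\ge1-\varepsilon+\varepsilon(x-\xi),\ \ y\ge1-\varepsilon-\varepsilon(x-\xi)\}=1-\varepsilon+\varepsilon|x-\xi|.
$$

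The assumptions of Section 2 hold with $K=1-\varepsilon$. Both decisions have worst-case cost $1$, so $\overline U=1$ in step 3 of every iteration.

The first iteration explores, and by symmetry we may assume that it produces $\mathcal S=\{0\}$. For this scenario set and any $\overline L\le1-\varepsilon$, problem (2) has optimal value $1-\varepsilon$. The output

$$
x^2=0,\qquad L^2=1-\varepsilon,\qquad \delta^2=U^2=\frac{1-\varepsilon}{1-\varepsilon^2_{MP}}
$$

meets all requirements of step 1.1, where $\varepsilon^2_{MP}$ is the current tolerance with index $2$. With this output $\ell=2$, test (4) fails, and test (5) holds because $U^2>1-\varepsilon\ge1-\tilde\varepsilon$.

The method therefore exploits and returns to step 1 with $j=2$, $\mathcal S=\{0\}$ and $\overline L=1-\varepsilon$. This can repeat forever. If $\tilde\varepsilon>\varepsilon$, it repeats even when every master problem is solved exactly.

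## Appendix A. Proof of Proposition 1

Initially $L^\ell=0<\upsilon^\star$. We check that each execution of step 1 preserves the inequality $L^\ell\le\upsilon^\star$.

Let $x^\star$ solve (1), and let $\overline L$ have its value in step 1.1. As noted in [4], the point $(x^\star,\ \max\{\overline L,\upsilon^\star\}-c^\top x^\star)$ is feasible for (2). Hence $L^j\le\max\{\overline L,\upsilon^\star\}$.

If $L^j>\overline L$, then $L^j\le\upsilon^\star$, and step 1.2 sets $\ell\leftarrow j$.

If $L^j=\overline L$, then $\ell$ is unchanged, and $L^\ell$ is overwritten only if the iteration began with $j=\ell$. Since $\ell\le j$ throughout and step 4 increases $j$, this happens only just after an exploitation step. In that case $\overline L$ is the old value of $L^\ell$, so the value does not change.

The last assertion follows from (4) and the fact that $\overline U$ is the worst-case cost of a point of $\mathcal X$. ∎

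## Appendix B. Proof of Proposition 3

The first paragraph of the proof of Theorem 2 shows that each exploration step adds a new element of $V$. So there are at most $|V|$ of them.

Consider an iteration that exploits and is preceded by exactly $i$ exploitation steps, and let $j$ and $\ell$ be its indices when (5) is tested. Go back to the latest iteration, possibly this one, in which the two indices were equal after step 1.2. Such an iteration exists by Remark 1.

None of the subsequent iterations up to the present one updates $\ell$ or directly follows an exploitation step, since either event would make the indices equal. They therefore have indices $k=\ell+1,\dots,j$, each follows an exploration step, and each has $L^k=U^{k-1}$. In particular, $j-\ell\le|V|$.

Chaining (3), as in the proof of [4, Proposition 2], gives $L^\ell\ge U^j\prod_{k=\ell}^j(1-\varepsilon^k_{MP})$. The $i$ earlier exploitation steps all precede this chain, and $\ell$ never decreases, so every tolerance in the product is less than $\alpha^i$. Since (4) fails and (5) holds,

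$$
1-\varepsilon\ >\ (1-\tilde\varepsilon)\prod_{k=\ell}^j(1-\varepsilon^k_{MP})\ \ge\ 1-\tilde\varepsilon-\sum_{k=\ell}^j\varepsilon^k_{MP}\ >\ 1-\tilde\varepsilon-(|V|+1)\alpha^i .
$$

Thus $i<\log_{1/\alpha}\big((|V|+1)/(\varepsilon-\tilde\varepsilon)\big)$. Since $i$ is an integer, $i+1$ is at most the stated bound. ∎
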